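# How Far Timed Death Can Beat Budgeted Death in Mortal Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakrabarti, Kumar, Radlinski and Upfal found the optimal long-run reward of a mortal bandit under budgeted death, and argued that it also bounds the reward under timed death. We study timed death with $k$ arms whose lifetimes have any law with finite mean $L$ and are independent of the payoffs. The algorithm sees ages but not future deaths. We show that the budgeted bound can be exceeded, and that the supremum of the ratio is exactly
$$c_k=\max_{0\le y\le1}(1-y)(1+ky-y^k)=\tfrac k4+\tfrac12+O(1/k).$$
With deterministic rewards, the bound holds for all $k$ exactly when no age has mean residual life above $L$.

We then identify an effective lifetime that replaces $L$ for every lifetime law and every $k$. It determines the optimal deterministic reward up to absolute constants. For payoffs with a polynomial upper tail, it also determines the optimal regret against the top payoff, for deterministic and Bernoulli rewards. The constants there depend only on the payoff law, except in one boundary case that loses a factor $O(\log\log k)$.

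---

**Theorem 1** (Renewal processes [1])**.** *(1) Consider a stationary discrete renewal process whose lifetimes are distributed as $D\ge1$, with $E[D]=L<\infty$. At every time step, the current item has age $a\ge0$ with probability $P(D>a)/L$. (2) Suppose time is divided into i.i.d. cycles of finite mean length, and each step earns a reward in $[0,1]$. Then the expected reward per step tends to the mean reward of a cycle divided by its mean length.*

*The model.* There are $k<\infty$ slots, each holding one arm. An arm has a payoff $X\in[0,1]$, drawn from a nondegenerate law $F$, and an independent lifetime $D\in\{1,2,\dots\}$ with mean $L<\infty$. Under *timed death* it is available at ages $0,\dots,D-1$ and is then replaced by an independent arm. The slots are independent and start in the stationary state.

One arm is pulled per step. A pull returns $X$ in the deterministic case and a Bernoulli($X$) sample in the stochastic case. The algorithm knows both laws and sees the ages of the living arms. Let $V^{det}$ and $V^{sto}$ be the suprema, over algorithms, of the upper limit of the expected reward per step. Bernoulli samples can be simulated from $X$, so $V^{sto}\le V^{det}$ [2, Lemma 6].

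We write
$$S(a)=P(D>a),\qquad T(a)=\sum_{j\ge a}S(j),\qquad m(a)=T(a)/S(a),$$
with $S(\infty)=T(\infty)=0$. Thus $m(a)$ is the mean residual life at age $a$, defined when $S(a)>0$, and $m(0)=L$.

Let $b$ be the top of the support of $F$. The ratio $E(\mu-X)_+/E(X-\mu)_+$ increases continuously and strictly from $1$ to $\infty$ on $[E[X],b)$. Let $g$ be its inverse, with $g(\infty)=b$. Then
$$\ell\,E(X-g(\ell))_+=E(g(\ell)-X)_+\qquad(1\le\ell<\infty).\tag{1}$$

*Earlier work.* Under *budgeted death* an arm expires after $D$ pulls. With infinitely many arms and deterministic rewards, [2, Theorem 2] gives the optimal reward as the maximum over $\mu$ of
$$\Gamma(\mu)=\frac{E[X]+(L-1)E[X;X>\mu]}{1+(L-1)P(X>\mu)}.$$
By (1), this maximum equals $g(L)$ and is attained at $\mu=g(L)$.

Lemma 3 of [2] transfers this bound to timed death. Its proof is written for arbitrary lifetimes, and shows that a pull sequence that is legal under timed death is also legal under budgeted death. However, a timed algorithm may choose its sequence by watching which unpulled arms survive, and a budgeted algorithm cannot. The applications in [2] use geometric lifetimes, and Theorem 4 below confirms the bound in that case.

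Later work on mortal bandits uses information about remaining life to limit exploration [3], or treats a fixed lifetime with batched pulls [4]. We know of no earlier matching bounds for unobserved lifetimes with a general law.

Several ingredients below are borrowed. The payoff tail condition and the idea of playing on a subsample come from infinite-armed bandits [5, 6]. Lemma 8 adapts the analysis of subsampled greedy play in [7]. Treating a survival function as a discount sequence is classical [8]. Favoring old items under heavy-tailed lifetimes is known from load balancing [9].

We begin with the best possible bound that uses the lifetime law only through its mean.

**Theorem 2.** *Let $Z_1,\dots,Z_k$ be independent, each equal to $E[X]$ with probability $1/L$ and drawn from $F$ otherwise. Let $W=E[\max_iZ_i]$.*

*(1) For fixed $F$, $k$ and $L$, the supremum of $V^{det}$ over lifetime laws with mean $L$ is $W$. The same holds for $V^{sto}$.*

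*(2) For fixed $k$, the supremum of $V^{det}/g(L)$ over all payoff and lifetime laws is $c_k$. The same holds for $V^{sto}/g(L)$.*

*Proof.* We prove (1) first. At a given step, let $Z_i$ be $E[X]$ if the arm in slot $i$ has age $0$, and its payoff otherwise. By Theorem 1 these variables have the stated law. The payoff of an arm of age $0$ is independent of the history and of the other payoffs. Hence no algorithm earns more than $W$ in expectation at this step.

For the converse, take a large integer $H$. Let $D=H$ with probability $(L-1)/(H-1)$, and $D=1$ otherwise. This law has mean $L$. Arms that reach age $1$ appear at rate at most $k/(H-1)$.

Use the following algorithm. If some arm of positive age has had fewer than $n$ test pulls, give it one. Otherwise estimate each $Z_i$, using $E[X]$ at age $0$ and the average of the $n$ test rewards at positive age, and pull the arm with the largest estimate.

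We may draw each arm's test rewards in advance, so each estimate has expected absolute error at most $1/(2\sqrt n)$. Therefore
$$V^{sto}\ge W-\frac{nk}{H-1}-\frac{k}{\sqrt n}.$$
Letting $H\to\infty$ and then $n\to\infty$ proves (1).

For (2) it remains to maximize $W/g(L)$. Rescale the payoffs so that $g(L)=1$. Put $\theta=1-1/L$, $z=E(1-X)_+\le1$ and $y=\theta z$. Equation (1) gives $E(X-1)_+=(1-\theta)z$ and $E[X]=1-y$. Now
$$\max_iZ_i\le\max_i\min(Z_i,1)+\sum_i(Z_i-1)_+,$$
and the sum has expectation $k(1-\theta)y$.

The maximum is convex in each argument. So its expectation cannot decrease if we replace each draw of $\min(X,1)$ by a $\{0,1\}$ variable with the same mean $1-z$. Each argument is then $0$ with probability $y$, is $1-y$ with probability $1-\theta$, and is $1$ otherwise. With $w=y+1-\theta\le1$, we get
$$W\le(1-y)(1-y^k)+y(1-w^k)+ky(w-y).$$
Since $kw-w^k$ is nondecreasing on $[0,1]$, the right side is at most its value at $w=1$. That value is $(1-y)(1+ky-y^k)\le c_k$.

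For tightness, fix $y<1$ and let $L=1/(1-y)$. Let $X=1$ with probability $q$, and $X=0$ otherwise. As $q\to0$,
$$g(L)=qL+O(q^2),\qquad W=q(ky+1-y^k)+O(q^2).$$
The ratio tends to $(1-y)(1+ky-y^k)$. □

Already $c_2=\frac43\sqrt{2/3}>1.08$. So two slots under timed death, even with Bernoulli rewards, can outperform infinitely many arms under budgeted death with deterministic rewards. The expansion of $c_k$ follows because $(1-y)(1+ky)$ has maximum $(k+1)^2/(4k)$, attained at some $y<1/2$.

From now on the lifetime law is given. The next lemma lets us bound any algorithm one arm at a time. We write $E_x$ for expectation over the rewards of an arm with payoff $x$.

**Lemma 3.** *Fix an algorithm and a horizon $t$. Condition on the birth of an arm in a given slot at a given step $u\in\{2,\dots,t\}$, and on all randomness except that arm's payoff, rewards and lifetime. Then there are ages $a_1\le a_2\le\cdots$ in $\{0,1,\dots,\infty\}$, strictly increasing while finite, with the following properties.*

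*(a) The age $a_i$ is a function of the arm's first $i-1$ rewards. In particular, $a_1$ is constant.*

*(b) Given $X=x$, the arm's expected number of pulls is $N(x)=E_x\sum_iS(a_i)$.*

*(c) For every $j$, $\sum_{i\ge j}S(a_i)\le T(a_j)$.*

*The expected number of such births is $(t-1)k/L$. The $k$ initial arms receive $o(t)$ pulls in expectation.*

*Proof.* Attach an independent payoff, reward sequence and lifetime to every pair (slot, step), to be used if an arm is born there. The birth event does not depend on the data attached to that pair.

Run the algorithm with this arm's lifetime set to $\infty$. Let $a_i$ be its age at its $i$th pull, or $\infty$ if there is no such pull by time $t$. This gives (a). The true run agrees with this run until the arm dies, so the $i$th pull takes place exactly when $D>a_i$. Since $D$ is independent of the payoff and rewards, (b) follows. Part (c) holds because the finite ages are distinct.

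The number of births is given by Theorem 1. Each initial arm dies after a finite time, so its expected share of the first $t$ steps tends to $0$ by dominated convergence. □

**Theorem 4.** *Let $L^*=\sup_am(a)\in[L,\infty]$. Then (1) $V^{det}\le g(L^*)$ for every $k$, and (2) $V^{det}\to g(L^*)$ as $k\to\infty$. Hence, for each nondegenerate $F$, the bound $V^{det}\le g(L)$ holds for all $k$ if and only if $m(a)\le L$ at every age.*

*Proof.* For (1) we may assume $L^*<\infty$. Put $\mu=g(L^*)$ and take an arm as in Lemma 3. The expected sum of $X-\mu$ over its pulls is at most
$$S(a_1)E[X-\mu]+T(a_1+1)E(X-\mu)_+=T(a_1)E(X-\mu)_+-S(a_1)E(\mu-X)_+.$$
This is nonpositive, by equation (1) and $T(a_1)\le L^*S(a_1)$. Summing over arms proves (1).

For (2), fix $a$ with $S(a)>0$ and put $\mu=g(m(a))$. We run the threshold rule of [2] on arms of age exactly $a$. A cycle starts by pulling such an arm. If its payoff exceeds $\mu$, the cycle continues on it until it dies. If no arm has age $a$ when a cycle is due, the algorithm simulates a cycle privately. During a simulated cycle it pulls arbitrary arms and ignores the results.

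An arm has age $a$ only once, so the real and simulated cycles together are i.i.d. By Theorem 1 their reward per step is $\Gamma(\mu)$ with $m(a)$ in place of $L$, which equals $g(m(a))$.

A simulated cycle starts at any given step with probability at most $(1-S(a)/L)^k$, and has mean length at most $m(a)$. Thus
$$V^{det}\ge g(m(a))-m(a)\bigl(1-S(a)/L\bigr)^k.$$
Let $k\to\infty$ and take the supremum over $a$. The last claim follows because $g$ is strictly increasing. □

In reliability theory the condition $m(a)\le L$ is called *new better than used in expectation* [10]. It holds for geometric and for constant lifetimes.

For finite $k$, the most favorable ages may be too rare to use. For integers $1\le n\le k$, define the *effective lifetime*
$$\ell(n)=\max\{m(a):\ kT(a)/L\ge n\}.$$
Here $kT(a)/L$ is the expected number of living arms of age at least $a$. The maximum is over a finite set containing $0$, so $\ell(n)\ge L$. Every $a$, including $\infty$, satisfies
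$$T(a)\le\ell(n)S(a)+nL/k,\tag{2}$$
because one of the two terms on the right already bounds $T(a)$.

Our algorithms use the following admission rule, which we call Gate($n$). Let $a$ attain the maximum in $\ell(n)$. When an arm reaches age $a$, admit it for the rest of its life with probability $nL/(kT(a))$. Treat initial arms of age at least $a$ in the same way at step $1$. By Theorem 1, the rule has two properties:

- At each step, each slot independently holds an admitted arm with probability $n/k$.
- After step $1$, the expected number of admissions per step is $n/\ell(n)$.

Admission is independent of the payoffs and rewards.

**Theorem 5.** *Let $n^*$ be the largest $n\le k$ with $\ell(n)\ge n$. Let $M(n)$ be the expected maximum of $n$ independent draws from $F$. For every $F$, every lifetime law and every $k$,*
$$M(n^*)/64\le V^{det}\le5M(n^*).$$

*Proof.* The upper bound is immediate if $n^*=k$. Otherwise put $n=n^*+1$, so that $\ell(n)<n\le2n^*$. Let $\mu$ solve $\mu=n^*E(X-\mu)_+$.

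By Lemma 3 and (2), the expected sum of $(X-\mu)_+$ over the pulls of one arm is at most $(nS(a_1)+nL/k)E(X-\mu)_+$. Summed over arms, the terms $S(a_1)$ count first pulls in expectation, so they total at most $t$. Hence
$$V^{det}\le\mu+2nE(X-\mu)_+\le5\mu.$$
The threshold argument from prophet inequalities [11] shows that $M(n^*)\ge\mu$. Indeed, let $\pi$ be the probability that none of $n^*$ draws exceeds $\mu$. Taking the first draw that does exceed $\mu$ earns at least $\mu(1-\pi)+\pi n^*E(X-\mu)_+=\mu$.

For the lower bound, symmetry gives $M(j)\ge(j/n^*)M(n^*)$ for $j\le n^*$. If $n^*<64$, we use $V^{det}\ge M(1)$. Otherwise run Gate($n^*$) with its admission probability divided by $4$. Pull an admitted arm that has not been pulled since admission if there is one, breaking ties by slot. If there is none, pull the best admitted arm.

Steps of the first kind have long-run frequency at most $1/4$. By Chebyshev's inequality, the probability that fewer than $n^*/8$ admitted arms are alive is at most $16/n^*\le1/4$. Neither event depends on the payoffs. So at least half of the steps earn at least $M(n^*)/8$ in expectation. □

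A constant factor in reward says little when the reward is close to $b$. We therefore turn to the regret per step, $R=b-V$, where $V$ is $V^{det}$ or $V^{sto}$. Write $\Delta=b-X$ for the gap of an arm, and assume that for some $\beta>0$,
$$c_0u^\beta\le P(\Delta\le u)\le C_0u^\beta\qquad(0<u\le1).\tag{3}$$
From here on, $c$, $C$ and the constants in $\asymp$ are positive and depend only on $F$, unless stated otherwise. In particular, they do not depend on $k$ or on the lifetime law. Define
$$\Phi(n)=\begin{cases}n^{1/\beta}&\text{for Bernoulli rewards with }b<1,\ \beta<1,\\ n\log(2n)&\text{for Bernoulli rewards with }b<1,\ \beta=1,\\ n&\text{in all other cases.}\end{cases}$$
We call the middle case the *boundary case*.

**Lemma 6.** *Assume (3). For both reward models and all $1\le n\le k$,*
$$R\ge c\min\{n^{-1/\beta},\ n/\ell(n)\}.$$

*Proof.* Put $\epsilon=(4C_0n)^{-1/\beta}$, and call a payoff *good* if it lies in $[b-\epsilon,b]$. A payoff is good with probability at most $1/(4n)$. For an arm as in Lemma 3, let $\rho=\int(b-x)N(x)\,dF(x)$ be its expected regret.

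Suppose that a number $K$ satisfies, for every such arm and every conditioning,
$$N(x)\le K\rho+nL/k\quad\text{for all good }x.\tag{4}$$
The other payoffs contribute at most $\rho/\epsilon$ to the expected number of pulls. Therefore
$$\int N\,dF\le\Bigl(\frac1\epsilon+\frac K{4n}\Bigr)\rho+\frac L{4k}.$$
Sum this over all arms born by time $t$. The left sides total $t-o(t)$, and the last terms total at most $t/4$. It follows that
$$R\ge c\min\{n^{-1/\beta},\ n/K\}.\tag{5}$$
Finally, $N(x)\le T(a_1)\le\ell(n)S(a_1)+nL/k$ by (2), and the first pull alone gives $\rho\ge S(a_1)E[\Delta]$. So (4) holds with $K=\ell(n)/E[\Delta]$. □

When the best arms are noisy, one pull is not enough to recognize them. An algorithm may then spread its tests over an arm's life, or continue only after lucky rewards. The next bound allows for both.

**Lemma 7.** *Assume (3), Bernoulli rewards, $b<1$ and $\beta\le1$. For all $1\le n\le k$,*
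$$R\ge c\min\{n^{-1/\beta},\ \Phi(n)/\ell(n)\}.$$

*Proof.* Keep $\epsilon$ and $\rho$ from Lemma 6. Put
$$\gamma=\frac{1+\beta}2,\qquad\delta=\Bigl(\frac{c_0}{2C_0}\Bigr)^{1/\beta},\qquad A^*=\Bigl(\frac{\delta b}{2\epsilon}\Bigr)^2\asymp n^{2/\beta}.$$
If $A^*<2$, then $n\le C$ and Lemma 6 suffices. So assume $A^*\ge2$, and fix a good $x$.

Let $Q_j$ be the sum of the arm's first $j$ rewards minus $jx$. Define
$$A_j=1+j+\max_{0\le i\le j}Q_i^2,\qquad\nu=\min\{j:A_j\ge A^*\},\qquad w_i=S(a_i)A_{i-1}^{-\gamma}\mathbf 1\{i\le\nu\}.$$
The index $\nu$ is bounded. The weights $w_i$ are nonincreasing, and $w_i$ is determined by the first $i-1$ rewards.

The proof has two parts: (a) the regret pays for the weights, and (b) the weights pay for reaching pull $\nu$.

(a) Fix $j<\nu$ and put $u=(b/2)A_j^{-1/2}$, so that $\delta u>\epsilon$. By (3), the payoffs $y$ with $\delta u<b-y\le u$ have mass at least $c_0u^\beta/2$. Each of them satisfies $b/2\le y\le x\le b$ and $x-y\le u$.

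Let $\Lambda_j(y)$ be the likelihood ratio of $y$ to $x$ on the first $j$ rewards, and let $\mathrm{kl}$ be the Bernoulli relative entropy. Since $b<1$,
$$\log\Lambda_j(y)=-Q_j\log\frac{x(1-y)}{y(1-x)}-j\,\mathrm{kl}(x,y)\ge-Cu|Q_j|-Cju^2\ge-C.$$
Hence $\int(b-y)\Lambda_j(y)\,dF(y)\ge cu^{1+\beta}\ge cA_j^{-\gamma}$. By Lemma 3 and a change of measure,
$$\rho=E_x\sum_iS(a_i)\int(b-y)\Lambda_{i-1}(y)\,dF(y)\ge c\,E_x\sum_iw_i.\tag{6}$$

(b) For $v>0$, the count $\sigma_v=\#\{i:w_i>v\}$ is a bounded stopping time. Under payoff $x$, the process $Q_j$ is a martingale whose increments have variance at most $1/4$. Doob's $L^2$ inequality gives
$$E_x[A_{\sigma_v}-1]\le E_x[\sigma_v]+4E_x[Q_{\sigma_v}^2]\le2E_x[\sigma_v].$$
Integrating over $v$, we obtain
$$E_x\sum_iw_i(A_i-A_{i-1})\le2E_x\sum_iw_i.$$
On every path, the sum on the left is at least $S(a_\nu)J$, where $J=\int_1^{A^*}v^{-\gamma}dv$. Thus
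$$E_x[S(a_\nu)]\le\frac2J\,E_x\sum_iw_i.\tag{7}$$

Now split the arm's pulls at $\nu$. By Lemma 3(c), (2), (6) and (7),
$$N(x)\le(A^*)^\gamma E_x\sum_iw_i+E_x[T(a_\nu)]\le C\Bigl((A^*)^\gamma+\frac{\ell(n)}J\Bigr)\rho+\frac{nL}k.$$
This is an instance of (4). Since $n/(A^*)^\gamma\asymp n^{-1/\beta}$ and $nJ\asymp\Phi(n)$, the claim follows from (5). □

**Lemma 8.** *Assume (3). For both reward models and all $1\le n\le k$,*
$$R\le C\bigl(n^{-1/\beta}+\Phi(n)/\ell(n)\bigr),$$
*except that in the boundary case the second term is multiplied by $\log\log(16n)$.*

*Proof.* Put $\epsilon=n^{-1/\beta}$ and run Gate($n$). An admitted arm has an index $I(j)$, computed from its first $j$ rewards since admission, with $I(0)=\infty$. At each step, pull the admitted arm with the largest current index. If no admitted arm is alive, pull any arm and ignore the result. We first bound the regret for a general index, and then choose the index.

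Draw each arm's rewards after admission in advance, and define
$$U=\min\{1,(b-\inf_jI(j))_+\},\qquad B=\#\{j\ge0:I(j)>b-\Delta/4\}.$$
Each index below will satisfy
$$P(U\le u)\ge cu^\beta\qquad(0<u\le1).\tag{8}$$
At a given step, let $U^*$ be the smallest $U$ among living admitted arms, or $1$ if there are none. By (8), $P(U^*>u)\le e^{-cnu^\beta}$, so $E[U^*]\le C\epsilon$.

Suppose the pulled arm has $\Delta>4\max(U^*,\epsilon)$. Then $U^*<1$, so some admitted arm has index at least $b-U^*$. The pulled arm's index therefore exceeds $b-\Delta/4$. This can happen at most $B$ times for that arm. Admissions occur at rate $n/\ell(n)$, so
$$R\le C\epsilon+\frac n{\ell(n)}E[\Delta B;\Delta>\epsilon].\tag{9}$$

*Deterministic rewards.* Take $I(j)=X$ for $j\ge1$. Then $U=\Delta$ and $B=1$, so (8) holds and (9) gives the claim.

*Bernoulli rewards with $b=1$.* Let $I(j)$ be the empirical mean. The empirical failure rates form a nonnegative reverse martingale with mean $\Delta$. The maximal inequality gives $P(U\le2\Delta\mid\Delta)\ge1/2$, which implies (8). By the Chernoff bound,
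$$E[B\mid\Delta]\le\sum_{j\ge0}e^{-j\Delta/4}\le1+4/\Delta.$$
So $E[\Delta B]\le5$, and (9) gives the claim.

*Bernoulli rewards with $b<1$.* We use a confidence bound of the kind in [12, 13]. Let $i_0=0$ if $\beta\ge1$, and $i_0=\lfloor\log_2\epsilon^{-2}\rfloor$ if $\beta<1$. Put $h_i=2\log(3+|i-i_0|)$. For $2^i\le j<2^{i+1}$, let $I(j)$ be the empirical mean plus $\sqrt{h_i/j}$.

By Hoeffding's maximal inequality, the index falls below $X$ somewhere in block $i$ with probability at most $e^{-h_i}$. These probabilities sum to at most $1/9+2/3=7/9$. Hence $P(U\le\Delta\mid\Delta)\ge2/9$, which implies (8).

If $j\ge1$ is counted by $B$, then either the empirical mean exceeds $X+\Delta/4$, or $j\Delta^2<4h_i$. The first alternative holds for at most $8/\Delta^2$ values of $j$ in expectation. For the second, put $h(\Delta)=\log(3+|\log_2\Delta^{-2}-i_0|)$ and $v=j\Delta^2$. When $v\ge1$, the second alternative implies
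$$v<8h(\Delta)+8\log(2+\log_2v),$$
and so $v\le Ch(\Delta)$. Therefore $E[B\mid\Delta]\le Ch(\Delta)/\Delta^2$.

Splitting the gaps into the ranges $(2^{-s-1},2^{-s}]$ and using (3), we get
$$E[\Delta B;\Delta>\epsilon]\le C\sum_{0\le s\le\log_2(1/\epsilon)}2^{s(1-\beta)}\log(5+|2s-i_0|).$$
The sum is $O(1)$ for $\beta>1$. It is $O(\epsilon^{\beta-1})=O(n^{1/\beta-1})$ for $\beta<1$. It is $O(\log(2n)\log\log(16n))$ for $\beta=1$. Substituting in (9) completes the proof. □

**Theorem 9.** *Assume (3). For both reward models, every lifetime law with finite mean and every $k$, outside the boundary case,*
$$R\asymp\min_{1\le n\le k}\Bigl\{n^{-1/\beta}+\frac{\Phi(n)}{\ell(n)}\Bigr\}.$$
*In the boundary case the lower bound holds as stated, and the upper bound holds with an extra factor $\log\log(16k)$.*

*Proof.* Let $\Psi$ denote the minimum. The upper bound is Lemma 8.

For the lower bound, suppose first that $\Phi(n)/\ell(n)<n^{-1/\beta}$ for every $n\le k$. Then $\Psi\le2k^{-1/\beta}$. At each step, with probability at least $3/4$, all $k$ gaps exceed $(4C_0k)^{-1/\beta}$. Hence $R\ge c\Psi$.

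Otherwise let $n_0$ be the least $n$ with $\Phi(n)/\ell(n)\ge n^{-1/\beta}$. Lemmas 6 and 7 give $R\ge cn_0^{-1/\beta}$. If $n_0=1$, then $\Psi\le2$. If $n_0>1$, then $\Psi\le2(n_0-1)^{-1/\beta}\le Cn_0^{-1/\beta}$. In both cases $R\ge c\Psi$. □

**Corollary 10.** *Assume (3) and exclude the boundary case. Let $S(a)=(1+a/\lambda)^{-\tau}$ with $\lambda\ge1$ and $\tau>1$. Then, with constants depending only on $F$ and $\tau$,*
$$R\asymp k^{-1/\beta}+(kL^{\tau-1})^{-1/\eta}.$$
*Here $\eta=2(\tau-1)+\beta$ for Bernoulli rewards with $b<1$ and $\beta<1$, and $\eta=\tau(1+\beta)-1$ otherwise.*

*Proof.* Comparing sums with integrals gives
$$L\asymp\lambda,\qquad T(a)\asymp L(1+a/\lambda)^{1-\tau},\qquad m(a)\asymp\lambda+a.$$
The largest age allowed in the definition of $\ell(n)$ thus satisfies $1+a/\lambda\asymp(k/n)^{1/(\tau-1)}$. So $\ell(n)\asymp L(k/n)^{1/(\tau-1)}$.

The two terms in Theorem 9 balance at $n\asymp(kL^{\tau-1})^{\beta/\eta}$, which is at least $1$. If this value exceeds $k$, the minimum has order $k^{-1/\beta}$. □

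In particular, let the payoffs be uniform on $[0,1]$ and let $k=\lceil L\rceil$. For geometric lifetimes $\ell(n)=L$, and Theorem 9 gives regret $\Theta(L^{-1/2})$ per step, matching the lower bound of [2, Corollary 5]. For the lifetimes of Corollary 10, with the same mean, the optimal regret is $\Theta(L^{-\tau/(2\tau-1)})$ in both reward models. Every exponent strictly between $1/2$ and $1$ occurs in this way. The best living arm has expected gap $1/(k+1)$, so these rates also hold for regret against that arm.
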